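# CONNECTED MEDIANS WITH TWO UNRELATED WEIGHTS: POLYNOMIAL-TIME APPROXIMATION IN PLANAR AND MINOR-FREE GRAPHS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In the *Budget Constrained Connected Median Problem*, every edge of a graph has a construction cost and an unrelated service length. The task is to build a cheapest tree whose total service distance from the vertices is within a given budget. The problem has an approximation scheme on trees, while the ratios known for general graphs are polylogarithmic. We ask what polynomial time can achieve on planar graphs.

For planar graphs and $0<\epsilon\le 1$, we find a tree that exceeds the budget by a factor of at most $1+\epsilon$ and costs $O(\log(2/\epsilon))$ times the optimum. For graphs excluding any fixed minor, we meet the budget exactly at $O(\log n)$ times the optimal cost. Both algorithms are randomized and run in expected polynomial time. They rest on a rounding theorem: in a minor-free graph, a fractional system of rooted trees can be replaced by one tree with no loss in service. The new tree costs a constant times the fractional cost, plus the radius of the system.

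## 1. INTRODUCTION AND OVERVIEW

Suppose that a backbone is to be laid along a street map. The cost of building along a street depends on ducts and rights of way. The quality of service depends on how far the users are from the backbone. These two quantities need not be related, but they are defined on the same network, and that network is often planar.

Konjevod, Krumke and Marathe [16] introduced the *Budget Constrained Connected Median Problem* (BCCMED) to model such two-weight situations. They gave a fully polynomial approximation scheme on trees. On general graphs they obtained a polylogarithmic bicriteria ratio through a reduction to the Group Steiner Tree Problem.

That reduction explains nothing about the difference between the two cases, since Group Steiner Tree is already hard on trees [14]. It discards the fact that the groups are balls in the very graph in which the backbone is built. We show that on planar graphs this fact removes all dependence on $n$ from the bicriteria ratio, however the two weights are chosen.

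Section 2 gives the definitions, and Section 3 states the results and discusses earlier work. Section 4 describes a decomposition used throughout. Section 5 proves the rounding theorem and treats minor-free graphs. Section 6 develops a dynamic program for planar graphs, which Section 7 turns into the planar algorithm.

## 2. PROBLEM DEFINITION AND PRELIMINARIES

Let $G=(V,E)$ be a simple connected graph on $n$ vertices. Each edge has a *cost* $c(e)$ and a *length* $d(e)$. We write $c(u,v)$ and $d(u,v)$ for the two shortest-path distances. All input numbers are nonnegative integers written in binary.

**Definition 1** (BCCMED). Given $G,c,d$, demands $q_v$ and a budget $B$, find a subtree $T$ of minimum cost $c(T)$ subject to
$$\operatorname{median}(T):=\sum_{v\in V}q_v\,d(v,T)\le B.$$
Let OPT be this minimum. An algorithm has *performance* $(\alpha,\beta)$ if its tree satisfies $\operatorname{median}(T)\le\alpha B$ and $c(T)\le\beta\,\mathrm{OPT}$.

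The problem of [16] has $q_v=1$ for all $v$.

The case $\mathrm{OPT}=0$ is settled by inspecting the components formed by the zero-cost edges. Otherwise fix an optimal tree $T^*$. By trying all vertices and all powers of two, we may assume that we know a vertex $r$ of $T^*$ and an integer $L$ with $\mathrm{OPT}\le L\le2\,\mathrm{OPT}$. A tree is *rooted* if it contains $r$.

A *ball* is a set $A(v,\rho)=\{u:d(v,u)\le\rho\}$, given with its center and radius. Let $0=\rho_0<\dots<\rho_k$ be the distinct $d$-distances from $v$. For $j<k$, give $A(v,\rho_j)$ the weight $w_A=q_v(\rho_{j+1}-\rho_j)$. Doing this for every $v$ yields a family $\mathcal B$ of at most $n^2$ balls, and
$$\operatorname{median}(T)=\sum_{A\in\mathcal B:\ A\cap V(T)=\emptyset}w_A .$$
For prizes $p$ on the balls, $p(T)$ denotes the total prize of the balls met by $T$.

**Definition 2** (Tree system). A *tree system* $\mu$ is an explicit list of rooted trees with rational weights $\mu_T\ge0$. Its *cost* is $\sum_T\mu_Tc(T)$. Its *radius* is the largest $c$-distance from $r$ to a vertex of a listed tree. We write $\mu(A)$ for the total weight of the trees meeting $A$, and say that $\mu$ *covers* $A$ if $\mu(A)\ge1$.

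For capacities $x\ge0$ on the edges, put $c(x)=\sum_e c(e)x_e$. Let $\varphi(U)$ be the value of a maximum flow from $r$ to the vertex set $U$, with $\varphi(U)=\infty$ if $r\in U$. The set of edges leaving $U$ is $\delta(U)$.

We use the following published results. Throughout, $h$ is a constant.

* **(F1)** If $x$ supports a flow of value $\theta$ from $r$ to each terminal separately, then a Steiner tree of cost at most $2c(x)/\theta$ can be found in polynomial time [11].
* **(F2)** Given a $K_h$-minor-free graph and $\Delta>0$, one can sample in polynomial time a partition of the vertices whose parts induce connected subgraphs of $c$-diameter at most $\Delta$. Each edge $e$ is cut with probability $O_h(c(e)/\Delta)$ [1].
* **(F3)** A simple $K_h$-minor-free graph on $k$ vertices has at most $a_hk$ edges, where $a_h$ depends only on $h$ [17].
* **(F4)** Suppose that a procedure, given a point, either stops or returns a violated linear inequality whose encoding length obeys a fixed polynomial bound. After polynomially many queries of the ellipsoid method, either the procedure has stopped or the returned inequalities have no common solution [12].
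* **(F5)** Given $r$, $L$ and a monotone submodular function $f$ on vertex sets with $f(\emptyset)=0$, one can find in polynomial time a rooted tree $T'$ of cost $O(L\log n)$ such that $f(T')\ge f(T)/2$ for every rooted tree $T$ of cost at most $L$ [3, Theorem 1(i)].

## 3. SUMMARY OF RESULTS AND RELATED WORK

We prove the following for arbitrary $c$ and $d$. All algorithms run in expected polynomial time, and their guarantees hold on every run.

1. On planar graphs, BCCMED can be approximated with performance $(1+\epsilon,O(\log(2/\epsilon)))$ for $0<\epsilon\le1$. The running time is polynomial in the input size and $\log(1/\epsilon)$ (Theorem 12).
2. On $K_h$-minor-free graphs, it can be approximated with performance $(1,O_h(\log n))$ (Theorem 8).
3. On $K_h$-minor-free graphs, a tree system of cost $C$ and radius $R$ can be rounded to one tree of cost $O_h(C)+R$ with no loss in service (Theorem 7).

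We do not obtain a constant cost ratio with an exact budget. The constants and the degrees of the polynomials are large.

**3.1. Relationship to the Group Steiner Tree problem.** The general algorithm of [16] has performance $(1+\epsilon,(1+1/\epsilon)O(\log^3n\log\log n))$. Hajiaghayi and Yun [13] and Belgi and Nutov [3] have since improved the group Steiner algorithms. Repeated use of (F5) gives performance $(1,O(\log n\log(2+\sum_Aw_A)))$, which is $(1,O(\log^2n))$ for polynomially bounded lengths and demands. We know of no better polynomial-time bound for planar graphs, even with a relaxed budget.

On general graphs the exponent two cannot be improved. Make the groups of a group Steiner instance disjoint by using pendant copies of their members. Join each group to a new vertex by very expensive edges of length zero. Give all other edges length one, put demands only on the new vertices, and take $B=0$. By [14], performance $(\alpha,\log^{2-\delta}n)$ is then impossible for every $\alpha$ and every fixed $\delta>0$, unless NP has quasipolynomial-time Las Vegas algorithms. Results 1 and 2 therefore need a restriction on the graph.

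**3.2. Related Work.** Marathe, Ravi and Sundaram [18] studied bounds on the individual service distances. Bateni et al. [2] gave an approximation scheme for planar group Steiner trees when each group lies on its own face. In the Euclidean plane, constant ratios are known for tours through disjoint connected regions [20] and through disks [9]. Browne and Chang [5] obtained a constant ratio for weighted distance domination in planar graphs, where no connectivity is required.

Several of our ingredients are borrowed.

* The selection of centers in Section 4 follows [18].
* Lemma 4 is the usual Voronoi argument for balls; see [4, 5].
* Lemma 5 is modeled on quasi-uniform sampling [21, 7]. It uses the counting method of Clarkson and Shor [8] and the double sampling of Haussler and Welzl [15].
* Section 6 draws on the Voronoi separators of Marx and Pilipczuk [19]. The curve used there is a graph version of Fortune's beach line [10].
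* The round-or-cut method of Section 7 goes back to Carr et al. [6].

## 4. BACKBONES AND CLUSTERS

We first buy the well-connected part of a fractional solution and divide the rest into clusters that receive little flow.

**Lemma 3.** *Let $G$ be $K_h$-minor-free, let $x\ge0$ and let $\theta>0$. In expected polynomial time one can find a rooted tree $Q$, disjoint vertex sets $S$ (the clusters) that avoid $r$ and cover $V\setminus V(Q)$, and integers $D_S$, such that:*

1. *$c(Q)\le4c(x)/\theta$;*
2. *$\varphi(S)<\theta$, the graph $G[S]$ is connected with $c$-diameter at most $D_S$, and $c(v,Q)\le D_S$ for every $v\in S$;*
3. *$\sum_SD_S\,x(\delta(S))\le\kappa\,c(x)$, where $\kappa$ depends only on $h$.*

*Proof.* Put $N(v,s)=\{u:c(v,u)\le s\}$. Let $\lambda(v)$ be the least $s\ge0$ with $\varphi(N(v,s))\ge\theta$. Then $\lambda(v)$ is an integer, $\lambda(r)=0$, and $|\lambda(u)-\lambda(v)|\le c(u,v)$.

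Select $r$, and scan the other vertices in order of nondecreasing $\lambda$. Select $v$ if its $c$-distance from all previously selected vertices exceeds $4\lambda(v)$. Distinct selected vertices satisfy $c(u,v)>2\lambda(u)+2\lambda(v)$.

For a selected $u\ne r$ and $\lambda(u)\le s\le2\lambda(u)$, the cut $\delta(N(u,s))$ has capacity at least $\theta$. Regard each edge $e$ as a segment of length $c(e)$. The portions of $e$ within distance $2\lambda(u)$ of the different selected vertices $u$ are disjoint. Integrating over $s$ and summing over $u$ therefore gives
$$\theta\sum_{u\text{ selected}}\lambda(u)\le c(x).$$
A flow of value $\theta$ to $N(u,\lambda(u))$ can be extended to $u$ by adding capacity of cost at most $\theta\lambda(u)$. By (F1), we obtain a tree $Q$ on the selected vertices of cost at most $4c(x)/\theta$. Every vertex satisfies $c(v,Q)\le4\lambda(v)$. We add the vertices with $\lambda(v)=0$ to $Q$ at no cost.

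Choose $\tau$ uniformly from $[1,2)$. For each integer $j$, let $V_j=\{v:2^j\tau\le\lambda(v)<2^{j+1}\tau\}$. Apply (F2) to $G[V_j]$ with $\Delta=2^{j-1}\tau$. The parts are the clusters, and we put $D_S=4\max_{v\in S}\lambda(v)$. For $v\in S$ we have $S\subseteq N(v,\Delta)$ and $\Delta<\lambda(v)$. This gives property 2. Also, $D_S\le8\lambda(v)$.

Consider an edge $e=uv$ with $\lambda(u)>0$. We claim that $v$ lies outside the cluster of $u$ with probability $O_h(c(e)/\lambda(u))$. This is trivial if $c(e)\ge\lambda(u)/2$. Otherwise, $u$ and $v$ lie in different sets $V_j$ with probability $O(c(e)/\lambda(u))$. If they lie in the same set, (F2) applies with $\Delta>\lambda(u)/4$.

The sum in property 3 thus has expectation $O_h(c(x))$. We repeat the partition until the sum is at most twice this bound. ∎

## 5. ROUNDING AND APPROXIMATION ON MINOR-FREE GRAPHS

In this section $G$ is $K_h$-minor-free.

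**Lemma 4.** *Let $O_1,\dots,O_k$ be disjoint connected vertex sets. Join $i$ and $j$ if some ball meets $O_i$ and $O_j$ and none of the other sets. The resulting graph is a minor of $G$. Moreover, the balls define at most $(k+1)^h$ different sets $\{i:A\cap O_i\neq\emptyset\}$.*

*Proof.* Grow a $d$-shortest-path forest from $\bigcup_iO_i$. It partitions $V$ into connected cells, one containing each $O_i$.

Suppose that $A(v,\rho)$ meets only $O_i$ and $O_j$. Let $u$ lie on a shortest path from $v$ to one of these two sets. Then $u$ is within distance $\rho-d(v,u)$ of that set, and farther than this from every third set. Both paths therefore stay in cells $i$ and $j$, so these cells are adjacent. Contracting the cells proves the first claim.

If the balls shattered $h$ of the sets, the first claim applied to those sets would give a $K_h$ minor. The second claim now follows from the Sauer–Shelah lemma. ∎

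The next lemma halves the cost of a fractional cover.

**Lemma 5.** *Let $\mu$ be a tree system of cost $C$ that covers a family $\mathcal B_0\subseteq\mathcal B$. In expected polynomial time one can find a rooted tree $T_0$ of cost $O_h(C)$ and a tree system $\mu'$ that covers the balls of $\mathcal B_0$ missed by $T_0$. When the edges of $T_0$ are given cost zero, $\mu'$ costs at most $C/2$.*

*Proof.* Put $x_e=\sum_{T\ni e}\mu_T$, so that $c(x)=C$. Apply Lemma 3 with a constant $\theta\le1/6$ to be fixed below. Let $\mathcal B'$ consist of the balls of $\mathcal B_0$ that miss $Q$.

*Objects.* For every listed tree $T$ and every cluster $S$ that it meets, form an *object* $o$ of weight $y_o=\mu_T$. It consists of $T[S]$ together with shortest paths in $G[S]$ joining the components of $T[S]$. Objects are connected, and objects from different clusters are disjoint.

Since $r\notin S$, each component of $T[S]$ is incident with an edge of $T$ in $\delta(S)$. The object and a path from it to $Q$ therefore cost at most
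$$\pi_o=c(T[S])+2D_S\,|E(T)\cap\delta(S)|.$$
By Lemma 3,
$$\sum_o y_o\pi_o\le(1+2\kappa)C. \tag{1}$$
The trees meeting $S$ provide a flow from $r$ to $S$. Hence the objects of one cluster have total weight at most $\varphi(S)<\theta$. Each ball of $\mathcal B'$ meets objects of total weight at least one.

A *draw* picks at most one object from each cluster, independently across clusters, with $o$ picked with probability $y_o$. The objects of one draw are pairwise disjoint.

*Ordering the objects.* Let $\mathcal O$ be a nonempty set of objects. Call two of its members *close* if some ball of $\mathcal B'$ meets both and meets members of $\mathcal O$ of total weight at most one.

Make a draw from $\mathcal O$. Suppose that $o$ and $o'$ are close and lie in different clusters, and let $A$ be a ball witnessing this. Since $1-a\ge4^{-a}$ for $0\le a\le1/2$, with probability at least $y_oy_{o'}/4$ they are both drawn and no other drawn object meets $A$. By Lemma 4 and (F3), the sum of $y_oy_{o'}$ over these unordered pairs is at most $4a_h\,y(\mathcal O)$.

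Thus there is an $o\in\mathcal O$ whose close objects, including those in its own cluster, have total weight at most $\gamma:=8a_h+1$. Call this set of close objects $\mathcal N(o)$, remove $o$, and repeat. Starting with all objects, we obtain an order and the sets $\mathcal N(o)$.

For $A\in\mathcal B'$, list the objects meeting $A$ in this order. Take the longest final segment of weight at most one. Its weight is at least $5/6$. Since each object weighs less than $1/6$, the segment splits into an *early* part and a *late* part, each of weight at least $1/3$. If $o$ is early for $A$, then the late part lies in $\mathcal N(o)$.

*Sampling.* Make $M$ independent draws from all objects, where $M\ge32$ is a constant. Say that $o$ *fails* if it is early for some ball that meets no drawn object. We claim that
$$\Pr[o\text{ fails}]\le \frac{4\gamma}{M}+4M^2\theta\gamma+2(M^2+1)^h\,2^{-M/8}. \tag{2}$$

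For the analysis, make $M$ further draws, and retain from all $2M$ draws only the members of $\mathcal N(o)$. Suppose that $o$ fails because of $A$. Each further draw meets $A$ with probability at least $1-e^{-1/3}>1/4$. By Chebyshev's inequality, at least $M/8$ of them do so with probability at least $1/2$. Hence $\Pr[o\text{ fails}]\le2\Pr[\mathcal E]$, where $\mathcal E$ is the event that some ball meets none of the first $M$ draws and at least $M/8$ of the last $M$.

More than $M^2$ objects are retained with probability at most $2\gamma/M$. Two retained objects, counted with multiplicity, come from the same cluster with probability at most
$$\binom{2M}{2}\sum_S y(\text{objects of }\mathcal N(o)\text{ in }S)^2\le2M^2\theta\gamma .$$
If neither event occurs, the retained objects are disjoint. By Lemma 4, the balls then meet them in at most $(M^2+1)^h$ patterns.

For each $i$, exchange draws $i$ and $M+i$ with probability $1/2$, independently. This preserves the distribution and both exceptional events. A fixed pattern witnesses $\mathcal E$ after the exchanges with probability at most $2^{-M/8}$. This proves (2).

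Choose first $M$ large and then $\theta$ small, so that (2) is at most $1/(24(1+2\kappa))$. This is possible because $\kappa$ and $\gamma$ do not depend on $\theta$.

*The new cover.* Let $T_0$ be a spanning tree of the union of $Q$, the objects of the first $M$ draws, and their paths to $Q$. By (1), the expected cost beyond $Q$ is at most $M(1+2\kappa)C$.

For each failed object $o$, form a rooted tree from $T_0$, the object and its path to $Q$, and give it weight $3y_o$. If a ball of $\mathcal B_0$ misses $T_0$, all its early objects have failed, so it is covered. With $T_0$ free, the expected cost of this system is at most $C/8$.

With probability at least $1/2$, both costs are within four times these bounds. We repeat until they are. ∎

**Theorem 6.** *From a tree system of cost $C$ in a $K_h$-minor-free graph, one can obtain in expected polynomial time a rooted tree of cost $O_h(C)$ that meets every ball of $\mathcal B$ covered by the system.*

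*Proof.* Apply Lemma 5 repeatedly, making the purchased edges free. Between rounds, replace the weights by a basic optimal solution of the covering linear program on the listed trees. This keeps the list and the encoding lengths polynomial.

After $O(\log(2+C))$ rounds the system costs less than one. Since costs are integers, every remaining ball then meets a listed tree of cost zero, and we add these trees. The costs of the rounds form a geometric series. ∎

A budget on total service also depends on balls that are covered only to a small extent. The following theorem accounts for them exactly.

**Theorem 7.** *From a tree system $\mu$ of cost $C$ and radius $R$ in a $K_h$-minor-free graph, one can obtain in expected polynomial time a rooted tree $T$ with $c(T)\le O_h(C)+R$ and*
$$\operatorname{median}(T)\le\sum_{A\in\mathcal B}w_A\bigl(1-\min\{1,\mu(A)\}\bigr).$$

*Proof.* If $C=0$, use all trees of positive weight. Otherwise, apply Theorem 6 to $2\mu$ to meet every ball with $\mu(A)\ge1/2$. Call the other balls *light*, and put $Z=\sum_{A\text{ light}}w_A\mu(A)$. It remains to meet light balls of total weight at least $Z$.

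Start afresh and suppose that the light balls met so far have weight less than $Z$. Let $g(T)$ be the weight of the further light balls met by $T$. The balls already met contribute less than $Z/2$ to the sum defining $Z$, so $\sum_T\mu_Tg(T)>Z/2$. Some listed tree therefore has
$$g(T)>0\qquad\text{and}\qquad c(T)\le 2C\,g(T)/Z.$$

If $g(T)\le Z$, buy $T$ and continue. The total gain of such steps is less than $2Z$, so they cost at most $4C$.

If $g(T)>Z$, put $k=\lfloor g(T)/Z\rfloor$. A closed walk around $T$ costs at most $4Cg(T)/Z<8Ck$. Its vertex visits can be divided into at most $k$ consecutive stretches, each of cost at most $8C$. One stretch gains at least $Z$. Buy it, connect it to $r$ at cost at most $R$, and stop. ∎

**Theorem 8.** *On $K_h$-minor-free graphs, BCCMED has an expected polynomial-time algorithm with performance $(1,O_h(\log n))$.*

*Proof.* Put $Z_0=\sum_Aw_A-B$. Over the rooted trees that obey the cost bound of (F5), consider the program
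$$\max\Bigl\{\sum_Aw_Az_A:\ 0\le z_A\le1,\ z_A\le\mu(A),\ \mu\ge0,\ \sum_T\mu_T\le2\Bigr\}.$$
Its dual minimizes $\sum_A(w_A-p_A)+2\eta$ subject to $0\le p\le w$, $\eta\ge0$, and $p(T)\le\eta$ for all these trees.

Apply (F4) to the dual constraints together with the requirement that the dual objective be at most $Z_0-1/2$. Whenever this requirement and the bounds on $p$ hold,
$$p(T^*)\ge Z_0-\sum_A(w_A-p_A)>2\eta .$$
Thus (F5) supplies a violated tree constraint.

We obtain polynomially many trees on which the primal optimum exceeds $Z_0-1/2$. An optimal system on these trees has cost and radius $O(L\log n)$. Theorem 7 gives a tree with $\operatorname{median}(T)<B+1/2$. By integrality, it meets the budget. ∎

## 6. COLLECTING PRIZES IN PLANAR GRAPHS

The factor $\log n$ in Theorem 8 comes entirely from (F5). In planar graphs we avoid it when all the balls meet one connected set that the tree does not enter.

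Fix a planar graph $G$ with $n\ge3$, a nonempty connected vertex set $W$, and a family of balls from $\mathcal B$, each of which meets $W$. Triangulate $G$ with new edges whose integer lengths exceed all radii. Add $2^{-i-1}$ to the length of the $i$th edge, and add $1/2$ to every radius. The balls are unchanged as vertex sets. Lengths are now positive, and distinct paths have distinct lengths. In this section, shortest paths refer to these lengths, while $c(u,v)$ still refers to the original graph.

Let $F$ be a spanning tree consisting of a spanning tree of $G[W]$ and the shortest paths from all other vertices to $W$. Root it in $W$. Place a *marker* next to each vertex, inside one of its incident faces. A walk around $F$ passes the markers in a cyclic order. An *$F$-interval* is a set of vertices that is consecutive in this order, with $\emptyset$ and $V$ allowed. The descendants of any vertex form an $F$-interval.

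An edge set $\Gamma$ with all degrees even determines a two-coloring of the plane in which the color changes across $\Gamma$. Let $\operatorname{in}(\Gamma)$ be the set of vertices whose markers have a chosen one of the two colors. A vertex set is *basic* if it has the form
$$\operatorname{in}(\Gamma)\,\triangle\,J,$$
where $J$ is an $F$-interval and $\Gamma$ is an even edge set obtained as the symmetric difference of at most two shortest paths, at most one edge, and at most one path of $F$. The choice of color is immaterial, since complements of $F$-intervals are $F$-intervals.

Let $\mathcal P$ be the family of unions of at most six basic sets. It can be listed in polynomial time.

**Lemma 9.** *Let $T$ be a tree of the original graph that is disjoint from $W$. There are a partition of $V$ into nonempty parts $P_1,\dots,P_k$ and vertices $t_1,\dots,t_k$ of $T$ such that:*

1. *$d(v,t_j)\le\max\{d(v,T),d(v,W)\}$ for all $v\in P_j$;*
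2. *$\sum_{j<k}c(t_j,t_{j+1})\le2c(T)$;*
3. *the sequence $P_1,\dots,P_k$ can be split recursively into two consecutive pieces, down to single parts, so that the union of every piece lies in $\mathcal P$.*

*Proof.* Put $Y=\{v:d(v,T)<d(v,W)\}$ and $Z=V\setminus Y$. A shortest path to $T$ from a vertex of $Y$ stays in $Y$. A shortest path to $W$ from a vertex of $Z$ stays in $Z$. Thus both sets are connected, and $F[Z]$ is a tree.

Consequently $\delta(Y)$ is dual to a simple cycle. Draw this cycle as a closed curve and, working on the sphere, shrink the disk containing $Y$ to a vertex $y$. We obtain a plane multigraph $G'$ in which every face has at most three corners. Let $e_1,\dots,e_m$ be the edges at $y$ in cyclic order. Write $e_i=y_iz_i$ in $G$, with $y_i\in Y$ and $z_i\in Z$. Let $s_i$ be the vertex of $T$ nearest to $y_i$.

*The parts.* There are two kinds.

* Each $z\in Z$ forms a part $\{z\}$, located at its marker. The shortest path from $z$ to $T$ enters $Y$ along some $e_i$ and ends at $s_i$. Assign $s_i$ to this part.
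* For each $e_i\in F$, the set $U_i$ consisting of $y_i$ and its descendants forms a part. Locate it in the corner of $G'$ at $y$ that follows $e_i$, and assign $s_i$ to it.

The sets $U_i$ partition $Y$. For $v\in U_i$,
$$d(v,s_i)\le d(v,y_i)+d(y_i,T)\le d(v,y_i)+d(y_i,W)=d(v,W).$$
This proves property 1. Every part is an $F$-interval and hence is basic.

*The order.* The shortest paths from $Z$ to $T$, stopped on entering $Y$, form a spanning tree $H$ of $G'$ rooted at $y$. Walk around $H$, starting just before $e_1$ and passing $e_1,\dots,e_m$ in this order. List the parts as they are passed. Their assigned vertices form a subsequence of $s_1,\dots,s_m$, with repetitions allowed.

Extend $T$ to a spanning tree of $G[Y]$ by shortest paths. A walk around this extension passes $e_1,\dots,e_m$ in cyclic order. Replacing each vertex by its nearest vertex of $T$ gives a closed walk that uses each edge of $T$ twice and visits $s_1,\dots,s_m$ in order. The triangle inequality yields property 2.

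*The splitting.* An edge $e$ of $G'$ outside $H$ is passed twice by the walk around $H$. Let $I_e$ be the stretch between the two passages. The parts listed during $I_e$ are exactly those on one side of the fundamental cycle $C_e$.

By planarity, these stretches are nested or disjoint. The portion of $I_e$ outside its maximal proper substretches follows the boundary of a single face, and those substretches belong to other edges of that face. The same holds for the whole walk. A face has at most three edges and three corners, and each corner holds at most one part. Thus each stretch, and the whole walk, consists of at most three smaller stretches and three single parts.

It suffices to show that the union of the parts on one side of any $C_e$ is basic. We can then split off the at most six constituents one at a time, omitting empty ones.

First let $\Gamma$ be an even edge set in $G[Z]$. It avoids the disk that was shrunk. Hence every part has the same color with respect to $\Gamma$ as the original markers of its vertices. If $C_e$ avoids $y$, it consists of $e$ and at most two shortest paths, and the claim follows with $\Gamma=C_e$.

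Otherwise $C_e$ passes through $y$ along two edges $e_i,e_j$. Its remaining edges form a path $\Pi$ from $z_i$ to $z_j$, made of at most two shortest paths and one edge. Let $\Pi_F$ be the path in $F[Z]$ with the same ends. Put
$$\Gamma=\Pi\,\triangle\,\Pi_F,\qquad C'=\Pi_F\cup\{e_i,e_j\}.$$
Then $\Gamma$ is an even edge set in $G[Z]$, the set $C'$ is a cycle, and $C_e=\Gamma\triangle C'$.

In a walk around $F[Z]$, the markers and edges passed between $e_i$ and $e_j$ lie on one side of $C'$, and the others lie on the other side. For $l\ne i,j$, the part $U_l$, if present, lies on the same side as $e_l$. The walk around $F$ arises from this walk by inserting a tour of $U_l$ at each $e_l\in F$. Therefore the parts on one side of $C'$ form an $F$-interval $J$. The parts $U_i$ and $U_j$, if present, adjoin the ends of this interval, so it does not matter on which side they fall.

Colors add modulo two under symmetric differences. One side of $C_e$ thus gives the basic set $\operatorname{in}(\Gamma)\triangle J$, and the other gives its complement, which is also basic. ∎

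For a nonempty sequence $\sigma=(t_1,\dots,t_k)$ of vertices, put $c(\sigma)=\sum_{j<k}c(t_j,t_{j+1})$. Let $p(\sigma)$ be the total prize of the balls containing some $t_j$.

**Lemma 10.** *Let $G$ be planar, let $W$ be connected, and let $S$ be a nonempty vertex set disjoint from $W$. Let $p\ge0$ be supported on balls that meet $W$. In polynomial time one can find a sequence $\sigma$ of at most $n$ vertices of $S$ such that*
$$p(\sigma)-\tfrac12c(\sigma)\ \ge\ p(T)-c(T)\qquad\text{for every tree }T\text{ in }G[S].$$

*Proof.* The case $n<3$ is trivial. For nonempty $P\in\mathcal P$ and $a,b\in S$, define $g(P,a,b)$, in order of increasing $|P|$, as the maximum of the following values.

* If $a=b$: the prize of the balls that have their center in $P$ and contain $a$.
* For each partition of $P$ into nonempty $P',P''\in\mathcal P$ and all $a',b'\in S$: the value
$$g(P',a,a')-\tfrac12c(a',b')+g(P'',b',b).$$

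An empty maximum is $-\infty$. Return the sequence that realizes $\max_{a,b}g(V,a,b)$.

The sets at the leaves of this computation partition $V$. Hence each ball is counted at most once, and the computed value is at most $p(\sigma)-c(\sigma)/2$.

Now apply Lemma 9 to $T$. A ball that meets both $T$ and $W$ and has its center in $P_j$ contains $t_j$, by property 1. By properties 2 and 3, the computed value is at least $p(T)-c(T)$. ∎

## 7. APPROXIMATION ALGORITHM ON PLANAR GRAPHS

We use variables $x_e\in[0,1]$ for the edges and $z_A\in[0,1]$ for the balls, subject to
$$c(x)\le L, \tag{3}$$
$$\sum_Aw_A(1-z_A)\le B, \tag{4}$$
$$x(\delta(U))\ge z_A\qquad(A\subseteq U\subseteq V\setminus\{r\}). \tag{5}$$
Let $(x^*,z^*)$ indicate the edges of $T^*$ and the balls that it meets. This point satisfies (3)–(5). Constraints (5) say that $\varphi(A)\ge z_A$, and they can be separated by minimum cut computations.

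The next lemma connects the two preceding sections. A ball that receives more flow than a cluster cannot be hidden behind that cluster. This supplies the connected set required by Lemma 10.

**Lemma 11.** *There is an absolute constant $K$ with the following property. Let $G$ be planar, let $(x,z)$ satisfy (3)–(5), and let $0<\theta\le1$. In expected polynomial time one can find one of the following:*

1. *a rooted tree of cost at most $KL/\theta$ that meets every ball with $z_A\ge\theta$;*
2. *an inequality that is satisfied by $(x^*,z^*)$ and violated by $(x,z)$, with encoding length polynomial in the size of the instance.*

*Proof.* Apply Lemma 3. Let $\mathcal B'$ consist of the balls with $z_A\ge\theta$ that miss $Q$. Each of them is contained in the union of the clusters.

For a cluster $S$, let $W_S$ be the component of $G-S$ containing $r$. Every $A\in\mathcal B'$ meets $W_S$. Otherwise every path from $r$ to $A$ would meet $S$, giving $z_A\le\varphi(A)\le\varphi(S)<\theta$. Thus Lemma 10 applies to each cluster, for all prizes on $\mathcal B'$.

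Put
$$\Phi(x)=c(x)+\sum_SD_S\,x(\delta(S)).$$
At the given point, $\Phi(x)\le(1+\kappa)L$. Apply (F4) to the following system in nonnegative prizes $(p_A)_{A\in\mathcal B'}$:
$$\sum_Ap_Az_A\ge\Phi(x)+2,\qquad p(\sigma)\le D_S+\tfrac12c(\sigma). \tag{6}$$
Here $S$ ranges over the clusters, and $\sigma$ ranges over the sequences of at most $n$ vertices of $S$. At a query point, check nonnegativity and the first inequality. Then test, for each $S$, the sequence returned by Lemma 10. Stop if no violation is found.

*Case 1: the procedure stops.* By Lemma 10, the current prizes satisfy
$$p(T)\le c(T)+D_S\qquad\text{for every cluster }S\text{ and every tree }T\text{ in }G[S]. \tag{7}$$
Round the prizes down to multiples of $1/n^2$. This preserves (7) and leaves $\sum_Ap_Az_A\ge\Phi(x)+1$. Applied to single vertices, (7) bounds each prize by $\max_SD_S$. Hence the inequality
$$\sum_Ap_Az_A\le\Phi(x),$$
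read as an inequality in the variables $x,z$, has polynomial encoding length and is violated by the given point.

It holds for $(x^*,z^*)$. Indeed, every ball of $\mathcal B'$ met by $T^*$ is met by a component of some $T^*[S]$. The number of components of $T^*[S]$ is at most $x^*(\delta(S))$. Summing (7) over all these components gives the inequality.

*Case 2: polynomially many constraints of (6) are inconsistent.* Linear programming duality gives weights $\nu_\sigma\ge0$ on the generated sequences such that
$$\sum_{\sigma\text{ meets }A}\nu_\sigma\ge z_A\quad(A\in\mathcal B'),\qquad \sum_\sigma\nu_\sigma\bigl(D_{S(\sigma)}+\tfrac12c(\sigma)\bigr)\le\Phi(x)+2,$$
where $S(\sigma)$ is the cluster of $\sigma$.

Buy $Q$ and make its edges free. Each sequence then lies on a rooted tree of cost at most $D_{S(\sigma)}+c(\sigma)$. With weights $\nu_\sigma/\theta$, these trees cover $\mathcal B'$ at cost at most $2(\Phi(x)+2)/\theta=O(L/\theta)$. Theorem 6 with $h=5$, together with $c(Q)\le4L/\theta$, gives the required tree. ∎

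It remains to combine the thresholds. Put $I=\lceil\log_2(2/\epsilon)\rceil$. Before running the algorithm, consider each edge with an end at $c$-distance greater than $L$ from $r$, and raise its cost, if necessary, above $2^IKL$. This affects neither $T^*$ nor the distances from $r$ that are at most $L$.

Apply (F4) to the variables $(x,z)$. At a query point, return a violated bound or a violated constraint among (3)–(5), if there is one. Otherwise apply Lemma 11 with $\theta=2^{-i}$ for $i=1,\dots,I$. If any call gives an inequality, return it. If all calls give trees, stop.

Every returned inequality holds for $(x^*,z^*)$, so the procedure must stop. We then have a point $(x,z)$ satisfying (4) and rooted trees $T_1,\dots,T_I$. The tree $T_i$ costs at most $2^iKL$ and meets every ball with $z_A\ge2^{-i}$.

Give $T_i$ the weight $\mu_{T_i}=2^{1-i}$. This system costs at most $2IKL$. It uses no edge with an end farther than $L$ from $r$, so its radius is at most $L$.

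If $z_A\ge2^{-I}$, the least $i\ge1$ with $z_A\ge2^{-i}$ shows that $\mu(A)\ge z_A$. If $z_A<2^{-I}\le\epsilon/2$, then $1\le(1+\epsilon)(1-z_A)$. By (4),
$$\sum_Aw_A\bigl(1-\min\{1,\mu(A)\}\bigr)\le(1+\epsilon)\sum_Aw_A(1-z_A)\le(1+\epsilon)B.$$
Theorem 7 now gives a tree of cost $O(IL)$ and total service distance at most $(1+\epsilon)B$. Over all guesses of $r$ and $L$, we return the cheapest tree found that obeys this service bound. We have proved:

**Theorem 12.** *For $0<\epsilon\le1$, BCCMED on planar graphs with arbitrary nonnegative costs, lengths and demands has a randomized algorithm with performance $(1+\epsilon,O(\log(2/\epsilon)))$. Its expected running time is polynomial in the input size and $\log(1/\epsilon)$.* ∎
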